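# No universal polynomial rate for the semi-parametric INAR(1) bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-parametric INAR bootstrap approximates the law of the non-parametric maximum likelihood estimator of a thinning coefficient and an innovation distribution $G$. The available theory gives first-order consistency without a rate. It rests on inverting a derivative operator on $\mathbb R\times\ell^1$.

We study INAR(1) models with positive innovation probabilities satisfying $G(k+1)/G(k)\to q\in(0,1)$. These meet all assumptions of that theory. We show that the operator can have a kernel, and we characterize its invertibility by the zeros of an explicit generating function. Such zeros can make efficient influence functions heavy-tailed. Consequently, for every $\beta>0$ there is a non-empty open set of parameters on which every estimator of the sampling distribution misses the accuracy $n^{-\beta}$ in bounded Lipschitz distance. The failure occurs along a subsequence, at all parameters outside a meagre set, and even for the thinning coefficient alone. Conversely, at each fixed parameter in the class, the bootstrap attains a polynomial rate for each single coordinate.

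## 1. Introduction

Counts recorded over time are often modelled by the first-order integer-valued autoregression, INAR(1), of McKenzie (1985) and Al-Osh and Alzaid (1987):
$$X_t=\alpha\circ X_{t-1}+\varepsilon_t .$$
Given the past, $\alpha\circ X_{t-1}$ is $\mathrm{Bin}(X_{t-1},\alpha)$, and $\varepsilon_t$ is an independent draw from a probability mass function (pmf) $G$ on $\mathbb N_0$.

Drost et al. (2009) introduced a non-parametric maximum likelihood estimator (NPMLE) of $\theta=(\alpha,G)$ and gave its Gaussian limit. Jentsch and Weiß (2019) proposed to resample from the fitted model. Faymonville and Jentsch (2025) state that this bootstrap is first-order consistent for the whole NPMLE, assuming exponential moments and an exponential lower bound on $G$. With such light tails, one would expect an approximation error close to $n^{-1/2}$.

We show that these assumptions guarantee no fixed polynomial rate, whatever method replaces the bootstrap. For innovations with a geometric tail ratio, each coordinate of $\theta$ has an exponent $\gamma\in(0,1]$. The bootstrap attains the accuracy $n^{-\beta}$ for every $\beta<\gamma/2$. If $\gamma<\beta\le1/2$, no method attains it locally uniformly. The exponent can be arbitrarily small, already for zero-deflated geometric innovations. The same examples contradict the invertibility statement of Drost et al. (2009, Lemma 2), in the form used by Faymonville and Jentsch (2025) to prove their Theorem 3.2.

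Lower bounds for estimating a sampling distribution go back to Beran (1982), who assumes Edgeworth expansions. Leeb and Pötscher (2006) obtain impossibility results for shrinkage-type estimators, and we borrow their idea of bounding the oscillation of the target over indistinguishable parameters. Putter and van Zwet (1996) use Baire category to describe where a bootstrap is consistent. Ritov and Bickel (1990) give semi-parametric models in which a parameter admits no polynomial rate. In our examples the parameter is estimated efficiently at rate $\sqrt n$, and the obstruction concerns the law of its estimator.

Section 2 fixes the notation. Section 3 contains the main results, Section 4 gives examples and Section 5 concludes. The remaining proofs are in two appendices.

## 2. Preliminaries

We observe a stationary sample $X_0,\dots,X_n$ with law $\mathbb P_\theta$. Let $b_y$ be the pmf of $\mathrm{Bin}(y,\alpha)$, let $P_y=P(y,\cdot)=b_y*G$ be the transition law, and let $\nu$ be the stationary law. We write $\mu[h]=\sum_k\mu(k)h(k)$.

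The NPMLE $\hat\theta=(\hat\alpha,\hat G)$ is any fixed choice of a maximizer of $\prod_{t=1}^nP(X_{t-1},X_t)$ over $\alpha\in[0,1]$ and all pmfs $G$. Let $F_{n,\theta}$ be the law of $\sqrt n(\hat\theta-\theta)$ in $\mathbb R\times\ell^1$, normed by $\|(c,\delta)\|=|c|+\|\delta\|_1$. The bootstrap estimates it by $F_{n,\hat\theta}$, defined arbitrarily if $\hat\alpha=1$.

A *coordinate* $\tau$ is one of the linear maps $\theta\mapsto\alpha$ or $\theta\mapsto G(j)$, and $F^\tau_{n,\theta}$ is the corresponding marginal. We compare laws in the bounded Lipschitz metric $d$, whose test functions are 1-Lipschitz and bounded by 1.

**Assumption 1 (Geometric tail ratio).** We have $\alpha\in(0,1)$, $G(k)>0$ for all $k$, and $G(k+1)/G(k)\to q\in(0,1)$.

Let $\mathcal P$ be the set of these parameters, with the metric
$$|\alpha-\alpha'|+\min\Big\{1,\ \sup_k|\log G(k)-\log G'(k)|\Big\}.$$
It is an open subset of a complete metric space, and $q$ is locally constant on it. If $g$ is the generating function of $G$, then that of $\nu$ is
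$$g_\nu(w)=\prod_{j\ge0}g\big(1+\alpha^j(w-1)\big),\qquad |w|<1/q.\tag{2.1}$$
Thus $X_t$ has an exponential moment and $\nu(0)>0$. Since also $G(k)=q^{k+o(k)}$, every $\theta\in\mathcal P$ satisfies all assumptions of Faymonville and Jentsch (2025, Theorem 3.2). For fixed $n$, (2.1) and Scheffé's lemma show that $\mathbb P_\theta$ is continuous in total variation. Hence $F_{n,\theta}$ is continuous in $d$.

Let $Y\sim\nu$, $S=\alpha\circ Y$, $X=S+\varepsilon$ and $U=(S-\alpha Y)/(\alpha(1-\alpha))$. Define
$$\dot l(y,x)=E[U\mid Y=y,X=x],\qquad Ah(y,x)=E[h(\varepsilon)\mid Y=y,X=x],$$
$$u(k)=E[\dot l(Y,X)\mid\varepsilon=k],\qquad Kh(k)=E[Ah(Y,X)\mid\varepsilon=k].$$
The function $u$ is bounded and $K$ is a Markov kernel.

Let $M=-\dot\Psi_\theta$ be minus the derivative of the population likelihood equations of Drost et al. (2009). For $(c,\delta)\in\mathbb R\times\ell^1$ and $(a,h)\in\mathbb R\times\ell^\infty$,
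$$\langle M(c,\delta),(a,h)\rangle=\sum_y\nu(y)\,(c\,\partial_\alpha P_y+b_y*\delta)[a\dot l+Ah].\tag{2.2}$$
Equivalently, $M$ and its adjoint are
$$M(c,\delta)=\big(cE\dot l^2+\delta[u],\ cGu+\delta K\big),\qquad M^*(a,h)=\big(aE\dot l^2+G[uh],\ au+Kh\big).$$

On $\mathbb H=\mathbb R\times L^2(G)$, the operator $M^*$ is bounded and self-adjoint, with quadratic form $E(a\dot l+Ah)^2$. Restricting to $Y=0$ bounds this form below by $\nu(0)G[h^2]$. Moreover, $\|a\dot l\|_2\le\|a\dot l+Ah\|_2+\|h\|_2$ and $\dot l(1,0)\ne0$. So $M^*$ is coercive, and hence invertible, on $\mathbb H$.

Put $e_\tau=(1,0)$ for $\tau=\alpha$ and $e_\tau=(0,1_{\{j\}}-G(j))$ for $\tau=G(j)$. Define
$$(a,f)=(M^*)^{-1}e_\tau,\qquad\psi=a\dot l+Af,\qquad\sigma^2=E\psi^2>0.$$
Here $\psi$ is the efficient influence function of $\tau$. Since $M^*(0,1)=(0,1)$, we have $G[f]=0$. Finally, let
$$z_\tau=\max\Big\{1,\limsup_k|f(k)|^{1/k}\Big\},\qquad\gamma_\tau(\theta)=1-\frac{2\log z_\tau}{\log(1/q)}.$$
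As $\psi(0,k)=f(k)$, the absolute moments of $\psi$ are finite below the order $2/(1-\gamma_\tau)$ and infinite above it.

## 3. Accuracy of the Semi-parametric INAR Bootstrap

### 3.1. The derivative operator

Define
$$w(z)=\frac{(1-\alpha+\alpha z)\,(1-\alpha+\alpha/(qz))}{1-\alpha+\alpha/q},\qquad\varphi(z)=g_\nu(w(z)).$$
We have $w(z)=w(1/(qz))$, and the maximum principle gives $|w|\le1$ on $1\le|z|\le1/q$. So $\varphi$ is analytic near this annulus. On the circle $|z|=q^{-1/2}$ we have $w\ge0$, and therefore $\varphi\ge\nu(0)$.

Let $\mathcal Z$ be the finite set of zeros of $\varphi$ in $1\le|z|<q^{-1/2}$. Let $z_*$ be their largest modulus, with $z_*=1$ if $\mathcal Z=\emptyset$, and put
$$\gamma_*(\theta)=1-\frac{2\log z_*}{\log(1/q)}\in(0,1].$$
By (2.1) and Hurwitz's theorem, $\{\gamma_*<\beta\}$ is open for each $\beta\le1$.

**Theorem 3.1 (Invertibility criterion).** *Let $\theta\in\mathcal P$.*

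*(a) The operator $M$ on $\mathbb R\times\ell^1$ has a continuous inverse on its range if and only if $\mathcal Z=\emptyset$.*

*(b) If $z_*>1$, its kernel contains some $(c,\delta)\neq0$ such that $\delta$ decays exponentially and sums to zero.*

*(c) We have $\min_\tau\gamma_\tau(\theta)=\gamma_*(\theta)$.*

When $\mathcal Z\neq\emptyset$, the inverse in the limit formulas of Drost et al. (2009) and Faymonville and Jentsch (2025) therefore does not exist as stated. This does not refute asymptotic normality or bootstrap consistency. Theorem 3.3 recovers both, coordinatewise, on all of $\mathcal P$.

### 3.2. Lower and upper bounds

We write $\xi_n\prec r_n$ if $\mathbb P(|\xi_n|>n^cr_n)=O(n^{-C})$ for all $c,C>0$, uniformly in auxiliary parameters. For deterministic quantities, this means $|\xi_n|\le n^{o(1)}r_n$.

Given $\theta$ and $\tau$, put
$$J=\Big\lceil\frac{\log n}{\log(1/q)}\Big\rceil,\qquad f_n=f1_{[0,J]}-G[f1_{[0,J]}],\qquad\rho=n^{-\gamma_\tau/2}.$$
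Theorem 3.1(c) gives $qz_\tau^2=q^{\gamma_\tau}<1$. Hence
$$\|f_n\|_\infty\prec\rho\sqrt n,\qquad\|f_n-f\|_{L^2(G)}\prec\rho.\tag{3.1}$$

**Theorem 3.2 (Lower bound for every method).** *Let $0<\beta\le1/2$ and let $\tau$ be a coordinate. Let $\hat F_n$ be any distributions computed from $X_0,\dots,X_n$, possibly with independent randomization.*

*(a) If $\theta\in\mathcal P$ and $\gamma_\tau(\theta)<\beta$, then every neighbourhood $\mathcal B\subset\mathcal P$ of $\theta$ satisfies*
$$\limsup_{n\to\infty}\ \sup_{\theta'\in\mathcal B}\ \mathbb P_{\theta'}\big(d(\hat F_n,F^\tau_{n,\theta'})>n^{-\beta}\big)=1.$$

*(b) If $\gamma_\tau<\beta$ on an open set $\mathcal U\subset\mathcal P$, then all $\theta\in\mathcal U$ outside a meagre set satisfy*
$$\limsup_{n\to\infty}\ \mathbb P_\theta\big(d(\hat F_n,F^\tau_{n,\theta})>n^{-\beta}\big)=1.$$

*Both statements also hold with $F_{n,\theta}$ and $\gamma_*$ in place of $F^\tau_{n,\theta}$ and $\gamma_\tau$.*

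The meagre set depends on the method. It cannot be omitted, since a method may always report $F^\tau_{n,\theta_0}$ for one fixed $\theta_0$.

*Proof.* (a) Otherwise there is an $\eta>0$ such that, for all large $n$,
$$\mathbb P_{\theta'}\big(d(\hat F_n,F^\tau_{n,\theta'})\le n^{-\beta}\big)\ge\eta\qquad\text{for all }\theta'\in\mathcal B.\tag{3.2}$$
Write $\gamma=\gamma_\tau(\theta)>0$ and fix $0<\kappa<\beta-\gamma$, so that $\kappa<1/2$. Let $k\to\infty$ along a sequence with $|f(k)|^{1/k}\to z_\tau$. Put $n=\lceil q^{-k/(1-\kappa)}\rceil$ and $\lambda=G(k)/\log n$. Then $k\le J$ and
$$\lambda=n^{-(1-\kappa)+o(1)},\qquad f_n(k)^2=n^{(1-\kappa)(1-\gamma)+o(1)}.\tag{3.3}$$

With $\delta=Gf_n$, consider
$$\theta_{s,r}=\theta+\frac s{\sqrt n}(a,\delta)+r\lambda\,(0,1_{\{k\}}-G),\qquad s,r\in[0,1].$$
The variable $s$ moves in an almost least favourable direction, and $r$ adds mass to one rare cell. By (3.1), the whole square lies in $\mathcal B$ for large $n$.

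Let $\mathbb Q_{s,r}$ be the law of the chain with parameter $\theta_{s,r}$ and the fixed initial law $\nu$. Under this law, let $m(s,r)$ and $v(s,r)$ be the mean and variance of $T=\sqrt n\,\tau(\hat\theta-\theta_{s,r})$. Let $Z=\partial_s\log\mathbb Q_{s,r}(X_0,\dots,X_n)$ and $I(s,r)=EZ^2$.

Since $\tau(\hat\theta)$ is bounded, $EZ=0$ and $\int_0^1E|Z|\,ds<\infty$, Fubini's theorem gives
$$m(1,r)-m(0,r)=\int_0^1E[TZ]\,ds-\tau(a,\delta).$$
Together with $v=2E[TZ]-I+\operatorname{Var}(T-Z)$, this yields
$$\int_0^1I(s,r)\,ds=2\tau(a,\delta)+2\{m(1,r)-m(0,r)\}-\int_0^1v(s,r)\,ds+\int_0^1\operatorname{Var}_{s,r}(T-Z)\,ds.$$

By Lemma A.1, (3.2) forces $m$ and $v$ to vary by $\prec n^{\kappa/2-\beta}\le n^{-\gamma}$ over the square. The last integral is non-negative for $r=1$. By Lemma A.2, it is $\prec n^{-\gamma}$ for $r=0$. Subtracting the two identities gives
$$\int_0^1\{I(s,0)-I(s,1)\}\,ds\le n^{-\gamma+o(1)}.$$
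Lemma A.3 bounds the integrand below by $n^{-(1-\kappa)\gamma+o(1)}$, a contradiction.

For the joint law, choose $\tau$ by Theorem 3.1(c). Passing to marginals does not increase $d$.

(b) The function
$$p_n(\theta)=E_\theta\big(2-n^\beta d(\hat F_n,F^\tau_{n,\theta})\big)_+$$
is continuous. It lies between $\mathbb P_\theta(d\le n^{-\beta})$ and $2\mathbb P_\theta(d\le2n^{-\beta})$. The sets
$$\{\theta\in\mathcal U:\ p_n(\theta)\ge1/N\text{ for all }n\ge N\},\qquad N\in\mathbb N,$$
are therefore relatively closed. They have no interior point, by (a) applied at such a point with a slightly smaller $\beta$. Outside their union, $\liminf_np_n(\theta)=0$. The same argument applies to the joint law. ∎

**Theorem 3.3 (Rate of the bootstrap).** *For every $\theta\in\mathcal P$, every coordinate $\tau$ and every $\beta<\gamma_\tau(\theta)/2$,*
$$d\big(F^\tau_{n,\theta},N(0,\sigma^2)\big)=O(n^{-\beta}),\qquad d\big(F^\tau_{n,\hat\theta},F^\tau_{n,\theta}\big)=O_P(n^{-\beta}).$$

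## 4. Examples

### 4.1. Standard innovation distributions

If $g$ has no zero in the closed unit disc, then neither has $g_\nu$, by (2.1). So $M$ is invertible and $\gamma_*=1$. The bootstrap error of every coordinate is then $O_P(n^{-\beta})$ for all $\beta<1/2$. This covers geometric and negative binomial innovations, and every $\theta\in\mathcal P$ with $G(0)>1/2$.

### 4.2. Zero-deflated geometric innovations

Let $G(0)=\pi$ and $G(k)=(1-\pi)(1-q)q^{k-1}$ for $k\ge1$, where $0<\pi<1-q$. Then $g$, and hence $g_\nu$, vanishes at $-\pi/(1-\pi-q)$. If $\alpha<1/2$ and $q=\alpha^2/(1-\alpha)^2$, then
$$w(-xq^{-1/2})=-\alpha(1-\alpha)(1-x)^2/x,\qquad 0<x<1.$$
As $\pi\downarrow0$, a zero of $\varphi$ thus approaches the circle $|z|=q^{-1/2}$ from inside, and $\gamma_*\to0$.

For instance, take $\alpha=1/3$, $q=1/4$ and $\pi=3/220$. Then $w(-3/2)=-1/54$ is a zero of $g$. So $M$ has a kernel and $\gamma_*\le\log_2(4/3)<0.42$.

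The relation between $\alpha$ and $q$ is not essential.

**Proposition 4.1 (Arbitrary coefficient and tail ratio).** *For all $\alpha,q\in(0,1)$, the infimum of $\gamma_*$ over the parameters in $\mathcal P$ with these values is zero.*

*Proof.* Let $w_1=w(q^{-1/2})>0$. The generating function $(w_1^j+w^j)/(w_1^j+1)$ vanishes at $w_1e^{i\pi/j}$. By the open mapping theorem, for large $j$ this value equals $w(z_j)$ for some $z_j\to q^{-1/2}$. It is not real, so $|z_j|\ne q^{-1/2}$. By the symmetry of $w$, we may take $|z_j|<q^{-1/2}$. Mixing in a geometric law of ratio $q$ with a small weight gives a parameter in $\mathcal P$ and moves the zero arbitrarily little. ∎

### 4.3. The thinning coefficient

Theorem 3.1 does not say which coordinate is affected. The next result shows that it can be $\alpha$.

**Proposition 4.2 (Heavy-tailed influence function of $\hat\alpha$).** *There is an $\eta>0$ such that every $\theta\in\mathcal P$ with*
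$$\alpha<\eta,\qquad\Big|\frac{2G(0)}\alpha-1\Big|<\eta,\qquad\sup_{k\ge1}\Big|\frac{G(k+1)}{\alpha^2G(k)}-1\Big|<\eta$$
*satisfies $\gamma_\alpha(\theta)\le\log10/\log(1/q)$.*

These conditions are open. For small $\alpha$, they hold for the zero-deflated geometric law with $\pi=\alpha/2$ and $q=\alpha^2$. Theorem 3.2(b) now gives the following.

**Corollary 4.3 (No universal polynomial rate).** *For every $\beta>0$ there is a non-empty open set $\mathcal U\subset\mathcal P$ with this property. For every sequence of estimators $\hat F_n$, all $\theta\in\mathcal U$ outside a meagre set satisfy*
$$\limsup_{n\to\infty}\mathbb P_\theta\Big(d\big(\hat F_n,\mathcal L_\theta(\sqrt n(\hat\alpha-\alpha))\big)>n^{-\beta}\Big)=1.$$

By Baire's theorem, these parameters are dense in $\mathcal U$. The corollary applies to the semi-parametric INAR bootstrap, to smoothed and block bootstraps, to subsampling and to estimated normal approximations.

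## 5. Conclusion

Under the assumptions of Faymonville and Jentsch (2025), first-order consistency cannot be strengthened to any fixed polynomial rate, for the bootstrap or for any other method. On $\mathcal P$, this is as far as the failure can go for a single coordinate, because each fixed parameter admits some polynomial rate.

A factor of two remains between the exponents in Theorems 3.2 and 3.3. Our bounds concern the law of the non-studentized estimator, and we make no claim about coverage errors. Higher model orders and Poisson innovations lie outside $\mathcal P$.

## References

- Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. *J. Time Ser. Anal.* 8, 261–275.
- Beran, R. (1982). Estimated sampling distributions: the bootstrap and competitors. *Ann. Statist.* 10, 212–225.
- Bolthausen, E. (1982). Exact convergence rates in some martingale central limit theorems. *Ann. Probab.* 10, 672–688.
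- Böttcher, A. and Grudsky, S. M. (2005). *Spectral Properties of Banded Toeplitz Matrices*. SIAM.
- Csiszár, I. (1998). The method of types. *IEEE Trans. Inform. Theory* 44, 2505–2523.
- Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR(p) models. *J. R. Stat. Soc. B* 71, 467–485.
- Faymonville, M. and Jentsch, C. (2025). Joint semi-parametric INAR bootstrap inference for model coefficients and innovation distribution. arXiv:2507.11124.
- Jentsch, C. and Weiß, C. H. (2019). Bootstrapping INAR models. *Bernoulli* 25, 2359–2408.
- Leeb, H. and Pötscher, B. M. (2006). Performance limits for estimators of the risk or distribution of shrinkage-type estimators, and some general lower risk-bound results. *Econometric Theory* 22, 69–97.
- McKenzie, E. (1985). Some simple models for discrete variate time series. *Water Resources Bulletin* 21, 645–650.
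- Putter, H. and van Zwet, W. R. (1996). Resampling: consistency of substitution estimators. *Ann. Statist.* 24, 2297–2318.
- Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.
- van der Laan, M. J. (1995). An identity for the nonparametric maximum likelihood estimator in missing data and biased sampling models. *Bernoulli* 1, 335–341.

## Appendix A. Proofs of the Main Results

Sections A.2 and A.3 use the conventions and lemmas of Appendix B.

### A.1. Proof of Theorem 3.1

We use the following theorem of Gohberg and Krein (see Böttcher and Grudsky, 2005, Chapter 1). For $t\in\ell^1(\mathbb Z)$, the Toeplitz matrix $(t(j-k))_{j,k\ge0}$ is Fredholm on $\ell^1$ if and only if its symbol $\sum_jt(j)z^j$ has no zero on $|z|=1$. Its index is then minus the winding number of the symbol.

For $1\le R<q^{-1/2}$, let
$$E_R=\mathbb R\times\Big\{\delta:\sum_k|\delta(k)|R^k<\infty\Big\}.$$
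Its dual $E_R^*=\mathbb R\times\{h:h(k)=O(R^k)\}$ is contained in $\mathbb H$.

The row $K(k,\cdot)$ is the law of $k+S-S'$, where, given $(Y,S)$, the pmf of $S'$ at $i$ is proportional to $b_Y(i)G(k+S-i)$. As $k\to\infty$, this pmf converges to the binomial pmf proportional to $b_Y(i)q^{-i}$. The limiting law $t$ of $S-S'$ has generating function $\varphi$. Since $R^{S-S'}\le R^Y$ and $ER^Y<\infty$, dominated convergence gives
$$\sum_j|K(k,j)-t(j-k)|R^{j-k}\to0\qquad(k\to\infty).$$
An operator on $\ell^1$ is compact if the images of the unit vectors tend to zero in norm. After rescaling by $R^k$, the operator $M$ on $E_R$ is therefore a compact perturbation of the direct sum of the identity on $\mathbb R$ and the Toeplitz operator with symbol $\varphi(Rz)$.

The range of $M$ is dense in $E_R$, because $M^*$ is injective on $\mathbb H\supset E_R^*$. Also, $\varphi$ has winding number zero on $|z|=q^{-1/2}$. The argument principle now gives:

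(∗) If $\varphi$ has no zero on $|z|=R$, then $M$ maps $E_R$ onto itself. The dimension of its kernel is the number of zeros in $R<|z|<q^{-1/2}$, counted with multiplicity.

Taking $R\in(1,z_*)$ proves (b). Kernel elements satisfy $\sum_k\delta(k)=0$ because $M^*(0,1)=(0,1)$.

If $M$ has a continuous inverse on its range in $E_1$, that range is closed and dense. So $M$ is invertible, hence Fredholm, and $\varphi$ has no zero on $|z|=1$. Both directions of (a) now follow from (∗) with $R=1$.

For $R>z_*$, (∗) shows that $M^*$ is invertible on $E_R^*$. By uniqueness in $\mathbb H$, we get $f(k)=O(R^k)$. Thus $z_\tau\le z_*$ for every $\tau$, which proves (c) if $z_*=1$.

Suppose $z_*>1$. For $R<z_*$ close to $z_*$, the kernels in $E_R$ are nested and have the same positive finite dimension, so they coincide. Take $(c,\delta)\ne0$ in this kernel and a coordinate with $\tau(c,\delta)\ne0$. If $f(k)=O(R^k)$ for such an $R$, then
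$$\tau(c,\delta)=\langle(c,\delta),e_\tau\rangle=\langle M(c,\delta),(a,f)\rangle=0,$$
a contradiction. Hence $z_\tau=z_*$. ∎

### A.2. Lemmas for Theorem 3.2

We keep the notation of the proof of Theorem 3.2. Since $\kappa<1/2$, all pairs $(\theta_{s,r},\nu)$ are admissible in the sense of Appendix B.

**Lemma A.1 (Oscillation).** *Under (3.2), the oscillations of $m$ and $v$ on $[0,1]^2$ are $\prec n^{\kappa/2-\beta}$.*

*Proof.* By (B.5), $\mathbb P_{\theta_{s,r}}$ and $\mathbb Q_{s,r}$ are at total variation distance $\prec n^{-1/2}$. Revealing all thinnings and innovations can only increase the Kullback–Leibler divergence. Bounding the divergence of each Bernoulli variable and each innovation by its $\chi^2$-divergence gives
$$\mathrm{KL}(\mathbb Q_{s,r}\|\mathbb Q_{s',r'})\le C(s-s')^2+C\frac{n\lambda^2}{G(k)}(r-r')^2,\qquad\frac{n\lambda^2}{G(k)}\prec n^\kappa.$$
By Pinsker's inequality, any segment in the square can be cut into $\prec n^{\kappa/2}$ pieces on each of which the laws $\mathbb P_{\theta_{s,r}}$ are within $\eta/2$ in total variation.

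The laws $F^\tau_{n,\cdot}$ at the two ends of a piece are within $6n^{-\beta}/\eta$ of each other. Otherwise, by continuity, the piece contains points $\theta_i$, for $0\le i\le\lfloor2/\eta\rfloor$, whose laws have distance $3in^{-\beta}$ from the law at the first end. The events $\{d(\hat F_n,F^\tau_{n,\theta_i})\le n^{-\beta}\}$ are disjoint. By (3.2), each has probability at least $\eta/2$ at the first end. This is impossible, as there are more than $2/\eta$ of them.

So the laws of $T$ under the $\mathbb Q_{s,r}$ have $d$-diameter $\prec n^{\kappa/2-\beta}$. We always have $|T|\le\sqrt n$, and Lemma B.2 gives $T\prec1$. The claim follows by testing against $x$ and $x^2$, truncated at $|x|=n^c$ with $c>0$ arbitrarily small. ∎

**Lemma A.2 (Closeness to the score).** *Under $\mathbb Q_{s,0}$, we have $E(T-Z)^2\prec\rho^2$.*

*Proof.* Let $\theta'=\theta_{s,0}$. Then $H(G',G)=O(n^{-1/2})$, so Lemma B.3 gives $E(T-W_n)^2\prec\rho^2$. The martingale increments of $\sqrt nZ$ are the values at $(X_{t-1},X_t)$ of
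$$E'\Big[aU'+\frac{f_n(\varepsilon)}{1+sf_n(\varepsilon)/\sqrt n}\,\Big|\,Y=y,X=x\Big].$$
By (3.1), the fraction differs from $f_n$ by $\prec\rho$ in $L^2(G')$. By (B.6), the displayed function thus differs from $\psi_n$ by $\prec\rho$ in $L^2(P'_y)$. Orthogonality of martingale increments gives $E(Z-W_n)^2\prec\rho^2$. ∎

**Lemma A.3 (Effect of one rare cell).** *Uniformly in $s$, we have $I(s,0)-I(s,1)\ge n^{-(1-\kappa)\gamma+o(1)}$.*

*Proof.* Fix $s$ and take $b_y$ at the coefficient $\alpha+sa/\sqrt n$. For $r\in\{0,1\}$, let $G^r$ and $P^r_y$ belong to $\theta_{s,r}$, and put $D^r_y=a\,\partial_\alpha b_y*G^r+b_y*\delta$. Then
$$I(s,r)=\sum_y\bar\nu_r(y)I_r(y),\qquad I_r(y)=\sum_x\frac{D^r_y(x)^2}{P^r_y(x)},$$
where $\bar\nu_r$ is the average of the laws of $X_0,\dots,X_{n-1}$. Jensen's inequality gives $I_r(y)\le C(1+y)$.

We have $\|\bar\nu_rP^0-\bar\nu_r\|_1\le2/n+2\lambda$. By (B.3), both $\bar\nu_r$ are within $\prec\lambda$ of the stationary law of $P^0$. Replacing $\bar\nu_1$ by $\bar\nu_0$ therefore changes $I(s,1)$ by $\prec\lambda$. Moreover, $\bar\nu_0(0)\to\nu(0)$ by (B.5).

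Since $G^r/G\to1$ uniformly and $|\partial_\alpha b_y|\le Cyb_y$, we have
$$P^1_y\ge(1-2\lambda)P^0_y,\qquad|D^r_y|\le C(y+\|f_n\|_\infty)P^1_y,\qquad\|D^1_y-D^0_y\|_1\le Cy\lambda.$$
It follows that
$$I_1(y)-I_0(y)\le C(1+y)^2\lambda\,(1+\|f_n\|_\infty).$$

For $y=0$ we can say more, because $I_r(0)=\sum_j\delta(j)^2/G^r(j)$. In passing from $r=0$ to $r=1$, the term $j=k$ decreases by $(1+o(1))\lambda f_n(k)^2$. The other terms together increase by $O(\lambda)$. Altogether,
$$I(s,0)-I(s,1)\ge\lambda\big\{(\nu(0)+o(1))f_n(k)^2-n^{(1-\gamma)/2+o(1)}\big\}.$$
By (3.3) and $\kappa<1/2$, the first term dominates and has the stated order. ∎

### A.3. Proof of Theorem 3.3

Let $\theta'$, with its stationary initial law, be admissible and satisfy $H(G',G)\prec n^{-1/2}$. We show that, uniformly in such $\theta'$,
$$d\big(F^\tau_{n,\theta'},N(0,\sigma^2)\big)\prec\rho.\tag{A.1}$$
By Lemma B.3, it suffices to treat $W_n$. We use Lindeberg's method with Gaussian smoothing, as in Bolthausen (1982).

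Let $V(y)=P_y[\psi^2]$, so that $V(y)\le C(1+y)$ and $\nu[V]=\sigma^2$. By (3.1) and (B.1),
$$E[\xi_t^2\mid X_{t-1}=y]-V(y)\prec\rho,\qquad E|\xi_t|^3\prec\rho\sqrt n.$$
For a 1-Lipschitz function $h$ and a standard normal $\zeta$, put $v_t=(n-t+1)/n$ and $h_t(x)=Eh(x+\sigma\sqrt{v_t}\,\zeta)$. Then $\|h_t''\|_\infty+\|h_t'''\|_\infty\le C/v_t$. Taylor's formula gives
$$Eh_t(W_t)-Eh_{t-1}(W_{t-1})-\frac1{2n}E\big[h_t''(W_{t-1})\{V(X_{t-1})-\sigma^2\}\big]\prec\frac\rho{nv_t}.$$

For $t\le L$, the last expectation is $\prec1$. For $t>L$, replace $W_{t-1}$ in it by $W_{t-1-L}$, at a cost $\prec n^{-1/2}/v_t$. Then condition on the past up to time $t-1-L$. The coupling in Lemma B.1 and (B.5) show that the conditional mean of $V(X_{t-1})-\sigma^2$ is $\prec n^{-1/2}$.

Now sum over $t$. We have $\sum_t(nv_t)^{-1}=O(\log n)$, and both $\|h_n-h\|_\infty$ and $|h_0(0)-Eh(\sigma\zeta)|$ are $O(n^{-1/2})$. This proves (A.1).

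The bound applies to $\theta'=\theta$. It also applies to $\theta'=\hat\theta$ on an event of probability tending to one. Indeed, Lemma B.2 gives $|\hat\alpha-\alpha|+H(\hat G,G)\le n^{-1/2+c_n}$ on such an event, for some $c_n\to0$. Further, $\hat G$ has no mass above $\max_tX_t$, which is at most $L$ with probability tending to one. In that case $\hat g(1+1/L)\le e<3$. The triangle inequality finishes the proof. ∎

### A.4. Proof of Proposition 4.2

Here $o(1)$ refers to $\eta\to0$, uniformly in the parameter and in all indices.

Since $S=X-\varepsilon$, we have $\alpha(1-\alpha)u=\mathrm{id}-K\,\mathrm{id}$, where $\mathrm{id}(k)=k$. For $\tau=\alpha$, we have $au+Kf=0$ and $a=\sigma^2>0$. So $h=\mathrm{id}-1-\alpha(1-\alpha)f/a$ solves
$$Kh(k)=k-1,\qquad k\ge0.\tag{A.2}$$
Let $\omega(0)=1$ and $\omega(k)=(3\alpha)^{1-k}$ for $k\ge1$. Put $\chi_k=h(k)/\omega(k)$. We assume that $B=\sup_k|\chi_k|$ is finite and derive a contradiction.

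By (2.1), $\nu(0)=(\tfrac12+o(1))\alpha$ and $g_\nu(2)\to2$. Also $\nu(1)\ge G(1)\mathbb P(S=0)\to1$. Hence $\sum_{y\ge2}2^y\nu(y)\to0$.

Given $Y=y\ge1$ and $X=x\ge2$, the odds of $\varepsilon=x$ against $\varepsilon=x-1$ are
$$\frac{(1-\alpha)G(x)}{y\alpha G(x-1)}=(1+o(1))\frac\alpha y.$$
As $\omega$ is non-decreasing and $\omega(x-1)=3\alpha\omega(x)$, this gives
$$|Ah(y,x)|\le5\alpha B\omega(x),\qquad Ah(1,x)=\alpha\omega(x)\{\chi_x+3\chi_{x-1}+o(B)\}.\tag{A.3}$$
We also note that $E[(3\alpha)^{-S}\mid Y=y]\le2^y$.

For $k\ge2$, divide (A.2) by $\alpha\omega(k)$ and split according to $Y$. Up to $o(B)$, the value $Y=0$ contributes $\chi_k/2$. The value $Y=1$ contributes $\chi_k+3\chi_{k-1}+\tfrac13(\chi_{k+1}+3\chi_k)$. All values $Y\ge2$ together contribute $o(B)$. Thus
$$3\chi_{k-1}+\tfrac52\chi_k+\tfrac13\chi_{k+1}=3(k-1)(3\alpha)^{k-2}+o(B).\tag{A.4}$$
Let $B'=\sup_{k\ge2}|\chi_k|$. The equations with $k\ge3$ give $B'\le\frac{17}{18}B'+o(1+B)$, so $B'=o(1+B)$.

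Next let $k\in\{0,1\}$. The event $S\ge1$ contributes $o(B)$ to $Kh(k)$. For $k=0$ this follows from $|Ah(Y,S)|\le B\omega(S)=3\alpha B(3\alpha)^{-S}$, and for $k=1$ from (A.3). On $S=0$ we have $X=k$. Here $Ah(y,0)=h(0)$ and $Ah(y,1)=h(1)+O(y\alpha^2B)$. So (A.2) gives $\chi_0=-1+o(B)$ and $\chi_1=o(B)$.

It follows that $B=O(1)$ and that $\chi_1,\chi_2,\chi_3$ are $o(1)$. For small $\eta$, this contradicts (A.4) with $k=2$.

Hence $z_\alpha\ge1/(3\alpha)$, that is, $\gamma_\alpha\le\log(9\alpha^2/q)/\log(1/q)$. Finally, $9\alpha^2/q\le10$ if $\eta\le1/10$. ∎

## Appendix B. Auxiliary Results

Fix $\theta\in\mathcal P$ and a coordinate $\tau$. Objects belonging to $\theta'$ carry a prime, and those belonging to $\hat\theta$ carry a hat. Let $L=\lceil(\log n)^2\rceil$ and $H(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Let $\Lambda_y=b_y\otimes G$ be the law of $(S,\varepsilon)$ given $Y=y$.

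**Lemma B.1 (Three inequalities).** *For pmfs $\mu,\mu'$, bounded functions $h$, and a parameter $\theta'$ with stationary law $\nu'$,*
$$|(\mu'-\mu)[h]|\le2H(\mu,\mu')\|h\|_{L^2(\mu)}+H^2(\mu,\mu')\|h\|_\infty,\tag{B.1}$$
$$\sum_x(P_y+P_y')(x)\big(E[h(S,\varepsilon)\mid y,x]-E'[h(S,\varepsilon)\mid y,x]\big)^2\le32\|h\|_\infty^2H^2(\Lambda_y,\Lambda_y'),\tag{B.2}$$
$$\|\mu-\nu'\|_1\le L\|\mu P'-\mu\|_1+2\alpha'^L(\mu+\nu')[\mathrm{id}].\tag{B.3}$$
*Conditional expectations on null events are set to zero.*

*Proof.* For (B.1), write $\mu'-\mu=2\sqrt\mu(\sqrt{\mu'}-\sqrt\mu)+(\sqrt{\mu'}-\sqrt\mu)^2$.

For (B.2), let $p$ and $p'$ be the restrictions of $\sqrt{\Lambda_y}$ and $\sqrt{\Lambda'_y}$ to $\{S+\varepsilon=x\}$. If both are non-zero, their normalizations differ in $\ell^2$ by at most $2\|p-p'\|_2/\max(\|p\|_2,\|p'\|_2)$. The conditional expectations differ by at most $2\|h\|_\infty$ times this quantity, also when one of the vectors vanishes. Now square and sum over $x$.

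For (B.3), note that $\|\mu P'^L-\mu\|_1\le L\|\mu P'-\mu\|_1$. Couple chains started from $\mu$ and $\nu'$ so that they share their innovations and the thinnings of these. They agree at time $L$ unless an initial individual survives, which each does with probability $\alpha'^L$. ∎

Call a parameter $\theta'$ and an initial law $\mu$, both depending on $n$, *admissible* if
$$\|\theta'-\theta\|\prec n^{-1/2},\qquad g'(1+1/L)\le3,\qquad\sum_y\mu(y)(1+1/L)^y\le C.$$
Here $g'$ is the generating function of $G'$. All statements below are uniform over families for which their hypotheses hold uniformly.

By convexity, $g'(1+\alpha'^j/L)\le1+2\alpha'^j$. So $E(1+1/L)^{X_t}$ is bounded uniformly in $t$, and $\nu'$ is itself an admissible initial law. Consequently,
$$\mathbb P(X_t>y)\le Ce^{-y/(2L)}.\tag{B.4}$$
Since $\|P'_y-P_y\|_1\le2(1+y)\|\theta'-\theta\|$, inequality (B.3) with $\mu=\nu$ gives
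$$\|\nu'-\nu\|_1\prec n^{-1/2}.\tag{B.5}$$

*Convention.* A $\prec$-bound for a given state $y$ may carry an additional factor $(1+y)^C$. By (B.4), this does not affect sums over $y$: the factor is $n^{o(1)}$ for $y\le L^2$, and larger states contribute less than any power of $1/n$.

Let $N_y=\#\{1\le t\le n:X_{t-1}=y\}$ and $\tilde\nu(y)=N_y/n$. Let $\tilde P_y$ be the empirical transition law from $y$.

**Lemma B.2 (Preliminary rate).** *For an admissible chain,*
$$\sum_yN_yH^2(\tilde P_y,\hat P_y)\prec1,\qquad\|\tilde\nu-\nu\|_1\prec n^{-1/2},\qquad|\hat\alpha-\alpha'|+H(\hat G,G')\prec n^{-1/2}.$$

*Proof.* We use the method of types (Csiszár, 1998). By (B.4), we may assume that $\max_tX_t\le L^2$. There are then at most $(n+1)^{(L^2+1)^2}$ arrays of transition counts. Given $X_0$, the paths with a given array have total probability at most one under its own $\tilde P$. Under $P'$, they therefore have probability at most
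$$\exp\Big\{-\sum_yN_y\mathrm{KL}(\tilde P_y\|P'_y)\Big\}.$$
A union bound gives $\sum_yN_y\mathrm{KL}(\tilde P_y\|P'_y)\prec1$. The NPMLE minimizes this sum over the model, and $H^2\le\mathrm{KL}$. This proves the first claim, and also its analogue for $P'$.

Since $\|\tilde\nu\tilde P-\tilde\nu\|_1\le2/n$, it follows that $\|\tilde\nu P'-\tilde\nu\|_1\prec n^{-1/2}$. Then (B.3) and (B.5) give the second claim.

In particular, $N_0$ and $N_1$ are of order $n$, so $H(\hat P_y,P'_y)\prec n^{-1/2}$ for $y=0,1$. The third claim follows from $\hat P_0=\hat G$ and $\hat P(1,0)=(1-\hat\alpha)\hat G(0)$. ∎

Define
$$\psi_n=a\dot l+Af_n,\qquad\xi_t=\psi_n(X_{t-1},X_t)-P'_{X_{t-1}}[\psi_n],\qquad W_t=n^{-1/2}\sum_{i=1}^t\xi_i.$$
By (3.1), $\|\psi_n(y,\cdot)\|_\infty\prec\rho\sqrt n$.

Suppose that $|\alpha''-\alpha|+H(G'',G)\prec n^{-1/2}$, and put $\psi_n''=E''[aU''+f_n(\varepsilon)\mid y,x]$. Then $H(\Lambda''_y,\Lambda_y)\prec n^{-1/2}$ and $U''-U\prec n^{-1/2}\le\rho$. So (B.2) yields
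$$(P_y+P''_y)\big[(\psi_n''-\psi_n)^2\big]\prec\rho^2.\tag{B.6}$$

The next lemma uses the linearity of the model in $G$, in the spirit of van der Laan (1995). It requires no inverse on $\ell^1$.

**Lemma B.3 (Linear expansion).** *For an admissible chain with $H(G',G)\prec n^{-1/2}$,*
$$E\big(\sqrt n\,\tau(\hat\theta-\theta')-W_n\big)^2\prec\rho^2.$$

*Proof.* By Lemma B.2, we may assume that $\hat\alpha\in(0,1)$ and apply (B.6) with $\theta''=\hat\theta$. Differentiating the log-likelihood at $\hat\theta$ in the direction $(a,\hat G(f_n-\hat G[f_n]))$ gives
$$\sum_yN_y(\tilde P_y-\hat P_y)[\hat\psi_n]=0.$$
By (B.1), (B.6), Lemma B.2 and the Cauchy–Schwarz inequality,
$$\sum_yN_y(\tilde P_y-\hat P_y)[\psi_n]=\sum_yN_y(\tilde P_y-\hat P_y)[\psi_n-\hat\psi_n]\prec\rho\sqrt n.$$
Now $\sqrt nW_n=\sum_yN_y(\tilde P_y-P'_y)[\psi_n]$. Since $(\hat P_y-P'_y)[\psi_n]\prec\rho$ and $\|\tilde\nu-\nu\|_1\prec n^{-1/2}$, we obtain
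$$W_n-\sqrt n\sum_y\nu(y)(\hat P_y-P'_y)[\psi_n]\prec\rho.\tag{B.7}$$

Let $\theta''$ be $\hat\theta$ or $\theta'$. Up to a remainder of $\ell^1$-norm $\prec1/n$,
$$P''_y-P_y=(\alpha''-\alpha)\,\partial_\alpha P_y+b_y*(G''-G).$$
Therefore (2.2) gives
$$\sum_y\nu(y)(P''_y-P_y)[\psi_n]-\langle\theta''-\theta,M^*(a,f_n)\rangle\prec\rho/\sqrt n.$$
Write $M^*(a,f_n)=e_\tau+(c,h)$. By (3.1), $|c|+\|h\|_{L^2(G)}\prec\rho$ and $\|h\|_\infty\prec\rho\sqrt n$. So (B.1) gives $\langle\theta''-\theta,(c,h)\rangle\prec\rho/\sqrt n$, while $\langle\theta''-\theta,e_\tau\rangle=\tau(\theta''-\theta)$.

Subtracting the two choices of $\theta''$ and using (B.7), we find
$$\sqrt n\,\tau(\hat\theta-\theta')-W_n\prec\rho.$$
By (B.4), the fourth moment of this difference is bounded by a power of $n$. The exceptional event is thus negligible in mean square. ∎
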